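# Single-Copy Error Exponents for Zero-Rate Distributed Testing of Weakly Correlated Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties hold $n$ copies of a bipartite quantum state, either $\rho$ or $\sigma$, and send quantum messages to a tester, at least one of them at zero rate. We introduce a single-copy function of the two states, obtained by restricting the complex interpolation formula for $\operatorname{Tr}[\rho^{1-s}\sigma^s]$ to product operators. For full-rank states it gives achievable Hoeffding and Chernoff exponents, with state-independent encoders that send $O(\log n)$ qubits. We prove that these exponents are optimal when both states are *weakly correlated*. This class contains every full-rank state within a factor $3/2$ of a product operator, in any dimension. It also contains noisy random entangled states with unbounded mutual information.

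The same function gives the Stein exponent, with a strong converse, in two regimes. In the first, $\sigma$ is weakly correlated and $\rho$ is arbitrary. In the second, $\sigma$ is any full-rank state and the marginals of $\rho$ lie in an explicit $\sigma$-dependent neighbourhood of the maximally mixed states. For classical-quantum states in these regimes, one message can be classical. An example shows that the Stein formula can fail for other pairs. The converses rest on two inequalities for operators of small Schmidt rank.

## I. Introduction

When a tester holds many copies of a quantum state that is either $\rho$ or $\sigma$, one function describes how fast the two errors can decay. This is Petz's function $s\mapsto\operatorname{Tr}[\rho^{1-s}\sigma^s]$, which determines the Stein, Chernoff and Hoeffding exponents [2]–[4]. The situation is far less clear when the state is bipartite and reaches the tester only through short messages.

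We work in the zero-rate model of Sreekumar, Hirche, Cheng and Berta [1], where Alice and Bob compress their halves separately and Charlie decides. Those authors found the Stein exponent when $\sigma$ is a product state, and gave multi-letter expressions otherwise. They asked for the exponent with two-sided quantum communication, for the exponent of correlated classical-quantum (CQ) states, and for the Hoeffding and Chernoff exponents.

We answer these questions on sets of states with non-empty interior, using one function. Let $\Pi_A,\Pi_B$ be the support projections of $\rho_A,\rho_B$. For $0<s<1$, define

$$
Q_s(\rho,\sigma):=\inf_{a,b}\left\{\int_0^s\operatorname{Tr}[\sigma K_t^\dagger K_t]\,dt+\int_s^1\operatorname{Tr}[\rho K_tK_t^\dagger]\,dt\right\},\qquad K_t=a(e^{2\pi it})\otimes b(e^{2\pi it}). \tag{1}
$$

The infimum is over polynomials $a,b$ of any degree, with coefficients acting on one copy of $A$ and $B$, such that $a(0)=\Pi_A$ and $b(0)=\Pi_B$. For full-rank states, dropping the product form of $K_t$ turns (1) into Petz's function.

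Theorem 1 shows that, for weakly correlated states, the zero-rate Hoeffding and Chernoff exponents are the centralized formulas with $Q_s$ in place of Petz's function. Theorem 2 shows that the Stein exponent is

$$
\theta^\star:=\sup_{0<s<1}\ -\frac1s\log Q_s(\rho_A\otimes\rho_B,\sigma) \tag{2}
$$

when $\sigma$ is weakly correlated, or when $\sigma>0$ and the null marginals are close enough to maximally mixed. Thus (2) is exact for every null against an open set of alternatives, and for every full-rank alternative against an open set of nulls. Some restriction is necessary (Proposition 7).

For achievability, each party applies the Schur transform and discards the register on which permutations act. This is the quantum counterpart of sending a marginal type.

For the converse, we show that a minimizer of (1) comes with two holomorphic families of local linear functionals. Their tensor powers bound the errors of every test. This step needs a comparison between a correlated state and the product of its marginals, with no loss in the exponent. We prove such comparisons for operators of subexponential Schmidt rank (Lemmas 10 and 14).

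### A. Related Work

For classical sources of full support, the zero-rate Stein exponent is due to Han [5] and to Shalaby and Papamarcou [6]. The exponent trade-off is due to Han and Kobayashi [7], with the converse in [8]. Watanabe [9] gave a Neyman–Pearson-like test that attains it. In all of these, marginal types suffice. Our results do not cover every strongly correlated classical pair.

On the quantum side, Cheng, Datta and Rouzé [10] studied testing against independence at positive rate. The closest work is [1]. To our knowledge, no unregularized formula for any of the three zero-rate exponents was known on an open set of quantum states.

Several tools have earlier sources.

- Problem (1) is a product-constrained form of the prediction problem of Wiener and Masani [11] and of complex interpolation [12]. Interpolation has been used for quantum entropy inequalities, for example in [13]. Our optimality condition is analogous to Lempert's stationarity condition for extremal discs [14].
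- The use of Schur–Weyl duality in testing goes back to Hayashi [15]. The passage from a limiting moment function to error exponents follows Hiai, Mosonyi and Ogawa [16].
- For classical states and product operators, Lemma 10 is a form of reverse hypercontractivity [17]; see [18] for quantum versions. Its proof uses the multiplicativity of separable operators on product vectors (see [19]). Lemma 14 uses operator scaling [20].
- Lemma 13 adapts the polynomial blowing-up method of Beigi and Tomamichel [21].

Section II formulates the problem, Section III states the results, and Section IV proves them. Section V lists open questions.

### B. Notation

Logarithms are natural. The systems $A,B$ have finite dimensions $d_A,d_B$, and $\mathcal L(A)$ is the space of operators on $A$. Schatten norms are written $\|\cdot\|_p$. Inner products are linear in the second argument. The operator Schmidt rank $\operatorname{sr}(K)$ is the least number of terms in a decomposition $K=\sum_jf_j\otimes g_j$ across $A^n:B^n$. It does not increase under products of local linear maps.

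The symbol $\int\cdot\,d\zeta$ denotes the mean over the unit circle. The space $H^\infty(V)$ consists of the bounded holomorphic maps from the unit disc $\mathbb D$ to $V$, identified with their boundary values. We use standard facts from [22]. In particular, $\log\|F(0)\|\le\int\log\|F\|\,d\zeta$ for $F\in H^\infty(V)$, and a scalar $H^\infty$ function that is real on the circle is constant.

## II. Problem Formulation

The state of $A^nB^n$ is $\rho^{\otimes n}$ under the null and $\sigma^{\otimes n}$ under the alternative. Alice and Bob apply channels $A^n\to W_n$ and $B^n\to V_n$, and Charlie performs a binary measurement on $W_nV_n$. Pulling back the effect that accepts the null gives an operator $0\le T_n\le I$ on $A^nB^n$. The error probabilities and the Schmidt rank satisfy

$$
\alpha_n=\operatorname{Tr}[\rho^{\otimes n}(I-T_n)],\qquad \beta_n=\operatorname{Tr}[\sigma^{\otimes n}T_n],\qquad \operatorname{sr}(T_n)\le|W_n|^2 .
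$$

A sequence of schemes has zero rate if $\log|W_n|=o(n)$. Bob is unrestricted. Taking suprema over zero-rate sequences, define for $0<\epsilon<1$ and $R>0$

$$
\begin{aligned}
\theta(\epsilon)&:=\sup\{\liminf -\tfrac1n\log\beta_n:\ \limsup\alpha_n\le\epsilon\},\\
\theta_{\mathsf H}(R)&:=\sup\{\liminf -\tfrac1n\log\beta_n:\ \liminf-\tfrac1n\log\alpha_n\ge R\},\\
\theta_{\mathsf{Ch}}&:=\sup\ \liminf -\tfrac1n\log(\alpha_n+\beta_n).
\end{aligned}
$$

We write $\theta_{\mathsf C}(\epsilon)$ for the Stein exponent when Alice's message must be classical.

Our converses use only that $\log\operatorname{sr}(T_n)=o(n)$. They therefore also cover interactive protocols that exchange $o(n)$ qubits without shared entanglement, since each qubit at most doubles the Schmidt rank of the protocol's isometry.

Let $\mathcal A_n$ be the algebra of operators that commute with all permutations of Alice's copies and, separately, with all permutations of Bob's. It is the tensor product of two local algebras, of dimensions at most $(n+1)^{d_A^2}$ and $(n+1)^{d_B^2}$. By Schur–Weyl duality, Charlie can perform any test in $\mathcal A_n$ if each party sends its irreducible representation label and its unitary-group register. We call these the *Schur–Weyl encoders*. They use $O(\log n)$ qubits.

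We write $\bar\rho_n,\bar\sigma_n\in\mathcal A_n$ for the averages of $\rho^{\otimes n},\sigma^{\otimes n}$ over the two permutation groups.

### A. Existing Results

For classical states with $\sigma>0$, the Stein exponent is [5], [6]

$$
\theta_{\mathsf{SL}}:=\min\{D(\hat\rho\|\sigma):\hat\rho_A=\rho_A,\ \hat\rho_B=\rho_B\},
$$

where $D$ is the relative entropy. For quantum states with $\sigma=\sigma_A\otimes\sigma_B$, it equals $D(\rho_A\|\sigma_A)+D(\rho_B\|\sigma_B)$ [1, Theorem 1]. For certain CQ states, [1, Proposition 7] bounds $\theta_{\mathsf C}$ above using a matrix geometric mean, and so shows that $\theta_{\mathsf C}<\theta_{\mathsf{SL}}$ is possible.

## III. Main Results

For a state $\omega>0$ on $AB$, set

$$
c(\omega):=\max\{c:\omega\ge c\,\omega_A\otimes\omega_B\},\qquad \mu(\omega):=\max_{f,g}|\operatorname{Tr}[\omega(f\otimes g)]| .
$$

The second maximum is over operators with $\operatorname{Tr}[\omega_Af]=\operatorname{Tr}[\omega_Bg]=0$, $\operatorname{Tr}[\omega_Af^\dagger f]\le1$ and $\operatorname{Tr}[\omega_Bg^\dagger g]\le1$. It is a variant of Beigi's maximal correlation [23]. A product state has $c=1$ and $\mu=0$.

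We call $\sigma$ **weakly correlated** if $\sigma>0$ and there is $\eta>0$ such that

$$
c(\omega)-\mu(\omega)\ge\eta\quad\text{for every state }\omega\propto(a\otimes b)\sigma(a\otimes b)^\dagger\text{ with }a,b\text{ invertible}. \tag{3}
$$

Proposition 4 gives simple sufficient conditions.

**Theorem 1 (Zero-rate Hoeffding and Chernoff exponents).** *Let $\rho,\sigma>0$ and $R>0$. Then*

$$
\theta_{\mathsf H}(R)\ge\sup_{0<s<1}\frac{-\log Q_s(\rho,\sigma)-(1-s)R}{s},\qquad
\theta_{\mathsf{Ch}}\ge\sup_{0<s<1}-\log Q_s(\rho,\sigma),
$$

*already with the Schur–Weyl encoders. If $\rho$ and $\sigma$ are weakly correlated, both bounds are equalities.*

**Theorem 2 (Zero-rate Stein exponent).** *Let $\sigma>0$, let $\rho$ be any state, and let $0<\epsilon<1$. Then $\theta(\epsilon)\ge\theta^\star$, already with the Schur–Weyl encoders. Equality holds under either of the following conditions.*

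*(i) $\sigma$ is weakly correlated.*

*(ii) There are $\tau_A,\tau_B>0$ and $\kappa\ge1$ with $\tau_A\otimes\tau_B\le\sigma\le\kappa\,\tau_A\otimes\tau_B$ and*

$$
\|d_A\rho_A-I\|_\infty<\frac1{8\kappa^2},\qquad \|d_B\rho_B-I\|_\infty<\frac1{8\kappa^2}.
$$

In (ii), one may always take $\kappa$ to be the condition number of $\sigma$. For a full-rank product alternative, (2) equals $D(\rho_A\|\sigma_A)+D(\rho_B\|\sigma_B)$, in agreement with [1]; see the discussion after (7).

**Remark 3 (Evaluating the formula).** Suppose that $\sigma$ is weakly correlated and that $\rho$ is weakly correlated or a product state.

(a) For fixed $b$, problem (1) is a least-squares problem in $a$, and vice versa. Among the admissible pairs of Section IV, every pair that is stationary in each variable separately is a global minimizer.

(b) With $C$ independent of $s$ and $n$,

$$
0\le\log Q_s-\tfrac1n\log\operatorname{Tr}[\bar\rho_n^{1-s}\bar\sigma_n^s]\le C\sqrt{\log(n+1)/n}.
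$$

The trace is determined by two Gram matrices whose size is polynomial in $n$ for fixed $d_A,d_B$.

For the next statement, put $\|Z\|_\times:=\max|\langle\psi\otimes\phi|Z|\psi'\otimes\phi'\rangle|$, the maximum being over unit vectors.

**Proposition 4 (Weakly correlated states).**

*(i) Let $\sigma=\tau^{1/2}(I+Z)\tau^{1/2}$ with $\tau=\tau_A\otimes\tau_B>0$. If $I+Z\ge mI$ and $\|Z\|_\times\le m/4$ for some $0<m\le1$, then $\sigma$ is weakly correlated. In particular, this holds whenever $\tau\le\sigma\le\frac32\tau$ for a positive definite product operator $\tau$.*

*(ii) There is a universal $c_0>0$ with the following property. Let $d_A=d_B=d$ and $0<m\le1$. Let $\sigma_0$ be a state with $\|\sigma_0\|_\infty\le c_0m^2/d$, and let $U$ be a Haar unitary on $AB$. Then $mI/d^2+(1-m)U\sigma_0U^\dagger$ is weakly correlated with probability at least $1-e^{-d}$.*

*(iii) For large $d$, there are weakly correlated entangled states with mutual information at least $\frac12\log d-O(1)$.*

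**Corollary 5 (CQ states).** *Let $\sigma=\sum_x\tilde p(x)|x\rangle\langle x|\otimes\sigma_x>0$, and let $\rho$ be CQ in the same basis. Then the lower bounds of Theorems 1 and 2, under their respective rank assumptions, are achieved with Alice sending only her type. Hence $\theta_{\mathsf C}(\epsilon)=\theta(\epsilon)=\theta^\star$ under either condition of Theorem 2. This holds for every such $\rho$ if $\tau_B\le\sigma_x\le\frac32\tau_B$ for all $x$ and some $\tau_B$.*

**Example 6 (The earlier upper bounds are not tight).** Let $\mathsf X,\mathsf Z$ be Pauli matrices, and take

$$
\rho=\tfrac I2\otimes|0\rangle\langle0|,\qquad \sigma=\tfrac14(I+t\,\mathsf Z\otimes\mathsf X),\qquad 0<t\le\tfrac15 .
$$

Then $Q_s=2^{-s}$, so $\theta_{\mathsf C}(\epsilon)=\theta(\epsilon)=\log2$. Both $\theta_{\mathsf{SL}}$ and the geometric-mean bound of [1] equal $\log2-\frac12\log(1-t^2)$.

**Proposition 7 (The hypotheses cannot be removed).** *There are a pure product state $\rho$ and states $\sigma_t>0$ on a fixed system such that, as $t\downarrow0$, $\theta^\star$ stays bounded while $\theta(\epsilon)\to\infty$.*

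## IV. Proofs

Lemmas are stated where they are needed and proved in Section IV-F.

Throughout, $\sigma>0$, and the null in (1) is either positive definite or a product state. Its support projection is then $\Pi_A\otimes\Pi_B$. Put

$$
\Lambda(s):=\log Q_s,\quad H_A:=\Pi_A\mathcal L(A),\quad H_B:=\Pi_B\mathcal L(B),\quad \mathcal H_n:=(H_A\otimes H_B)^{\otimes n},\quad \Pi_n:=(\Pi_A\otimes\Pi_B)^{\otimes n}.
$$

The space $\mathcal H_n$ carries two inner products,

$$
\langle K,K'\rangle_\rho:=\operatorname{Tr}[\rho^{\otimes n}K'K^\dagger],\qquad \langle K,K'\rangle_\sigma:=\operatorname{Tr}[\sigma^{\otimes n}K^\dagger K'],
$$

and $\|\Pi_n\|_\rho=1$. Let $J=\{e^{2\pi it}:0\le t<s\}$. We write $\langle\cdot,\cdot\rangle_\zeta$ for the $\sigma$-product when $\zeta\in J$, and for the $\rho$-product otherwise. Let $h$ be the conformal map of $\mathbb D$ onto the strip $0<\operatorname{Re}h<1$ with $h(0)=s$ and $\operatorname{Re}h=\mathbb 1_J$ on the circle.

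A pair $a\in H^\infty(H_A)$, $b\in H^\infty(H_B)$ is *admissible* if $a(0)=\Pi_A$ and $b(0)=\Pi_B$. Then

$$
Q_s=\inf_{(a,b)\text{ admissible}}\int\|a\otimes b\|_\zeta^2\,d\zeta. \tag{4}
$$

Indeed, multiplying $a,b$ on the left by $\Pi_A,\Pi_B$ does not increase (1). Conversely, the Fejér means of an admissible pair are polynomials that converge to it boundedly almost everywhere.

For a subspace $\mathcal V\subseteq\mathcal H_n$ containing $\Pi_n$, define the positive operator $\Delta$ on $\mathcal V$ by $\langle K,\Delta K\rangle_\rho=\|K\|_\sigma^2$. Put $M_{\mathcal V}(s):=\langle\Pi_n,\Delta^s\Pi_n\rangle_\rho$.

**Lemma 8 (Interpolation).** *We have*

$$
\log M_{\mathcal V}(s)=\min\Big\{\int\log\|K\|_\zeta^2\,d\zeta:\ K\in H^\infty(\mathcal V),\ K(0)=\Pi_n\Big\}.
$$

*The minimum is attained by $K=\Delta^{(s-h)/2}\Pi_n$, for which $\|K\|_\zeta$ is constant.*

Taking $K=(a\otimes b)^{\otimes n}$ and using Jensen's inequality gives

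$$
\log M_{\mathcal V}(s)\le n\Lambda(s)\qquad\text{whenever }\mathcal V\supseteq\Pi_n\mathcal A_n. \tag{5}
$$

On $\Pi_n\mathcal A_n$ we have $\Delta K=\bar\rho_n^{-1}K\bar\sigma_n$, with the inverse taken on the support. Hence

$$
M_{\Pi_n\mathcal A_n}(s)=\operatorname{Tr}[\bar\rho_n^{1-s}\bar\sigma_n^s]. \tag{6}
$$

The case $n=1$ and the constant pair in (4) give

$$
\operatorname{Tr}[\rho^{1-s}\sigma^s]\le Q_s\le1. \tag{7}
$$

So $\Lambda(0+)=0$, and also $\Lambda(1-)=0$ if $\rho>0$. If both states are products, the minimizer $\rho^{(h-s)/2}\sigma^{(s-h)/2}$ is a product, and the first inequality in (7) is an equality.

### A. Proof of Theorem 1

**Achievability.** For $x\in\mathbb R$, let $T_n\in\mathcal A_n$ project onto the positive part of $\bar\rho_n-e^{-nx}\bar\sigma_n$. For $P,P'\ge0$, the projection $T$ onto the positive part of $P-P'$ satisfies

$$
\operatorname{Tr}[P(I-T)]+\operatorname{Tr}[P'T]\le\operatorname{Tr}[P^{1-s}P'^{\,s}]
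$$

by [3]. With (5) and (6), this gives

$$
\alpha_n+e^{-nx}\beta_n\le e^{-n(sx-\Lambda(s))}. \tag{8}
$$

Take $x=0$ for the Chernoff bound and $x=(R+\Lambda(s))/s$ for the Hoeffding bound.

**Converse.** Call $s$ *tight* if

$$
\liminf\tfrac1n\log M_{\mathcal V_n}(s)\ge\Lambda(s)
$$

for every sequence of subspaces $\mathcal V_n\ni\Pi_n$ whose elements have Schmidt rank at most $r_n=e^{o(n)}$. We first prove that every $s$ is tight when $\sigma$ is weakly correlated and $\rho$ is weakly correlated or a product state.

**Lemma 9 (Extremal pair).** *There is an admissible pair with $\|a\otimes b\|_\zeta^2=Q_s$ almost everywhere, for which the functionals*

$$
\xi_A(f):=Q_s^{-1}\langle a\otimes b,f\otimes b\rangle_\zeta,\qquad \xi_B(g):=Q_s^{-1}\langle a\otimes b,a\otimes g\rangle_\zeta
$$

*belong to $H^\infty(H_A^*)$ and $H^\infty(H_B^*)$. They satisfy $\xi_A(a)=\xi_B(b)=1$ on $\mathbb D$.*

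**Lemma 10 (Decoupling at small Schmidt rank).** *Let $\omega>0$ be a state with $c(\omega)-\mu(\omega)\ge\eta>0$, and let $r\ge2$. Every operator $K$ on $A^nB^n$ with $\operatorname{sr}(K)\le r$ satisfies*

$$
\big|\operatorname{Tr}[(\omega_A\otimes\omega_B)^{\otimes n}K]\big|^2\le e^{C\sqrt{n\log r}}\operatorname{Tr}[\omega^{\otimes n}K^\dagger K],
$$

*where $C$ depends only on $\eta,d_A,d_B$.*

Take the extremal pair. We claim that, for almost every $\zeta$ and every $K\in\mathcal H_n$ with $\operatorname{sr}(K)\le r$,

$$
Q_s^n\,\big|(\xi_A\otimes\xi_B)^{\otimes n}(K)\big|^2\le e^{C\sqrt{n\log r}}\,\|K\|_\zeta^2. \tag{9}
$$

Suppose first that $a(\zeta),b(\zeta)$ are invertible. Define a state $\omega$ and an operator $K'$ by

$$
\begin{aligned}
\omega&=Q_s^{-1}(a\otimes b)\sigma(a\otimes b)^\dagger, & K&=K'(a\otimes b)^{\otimes n} &&\text{on }J,\\
\omega&=Q_s^{-1}(a\otimes b)^\dagger\rho(a\otimes b), & K&=(a\otimes b)^{\otimes n}K'^\dagger &&\text{off }J.
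\end{aligned}\tag{10}
$$

Then $\operatorname{sr}(K')=\operatorname{sr}(K)$, and direct substitution gives

$$
\|K\|_\zeta^2=Q_s^n\operatorname{Tr}[\omega^{\otimes n}K'^\dagger K'],\qquad
\operatorname{Tr}[\omega_Af]=\begin{cases}\xi_A(fa)&\text{on }J,\\ \xi_A(af)&\text{off }J,\end{cases} \tag{11}
$$

and likewise for $B$. So (9) follows from (3) and Lemma 10.

On an arc whose state is weakly correlated, regard (9) as an inequality for arbitrary nonzero matrices $a,b$, with $\|a\otimes b\|_\zeta^2$ in place of $Q_s$. Both sides are continuous in $(a,b)$, so it extends to singular matrices. If $\rho$ is a product state, then off $J$ we have $\xi_A\otimes\xi_B=Q_s^{-1}\langle a\otimes b,\cdot\rangle_\rho$, and (9) is the Cauchy–Schwarz inequality. This proves the claim.

Now let $K\in H^\infty(\mathcal V_n)$ with $K(0)=\Pi_n$. The function $F=(\xi_A\otimes\xi_B)^{\otimes n}(K)$ lies in $H^\infty$ and has $F(0)=1$. Thus $\int\log|F|\,d\zeta\ge0$. Take logarithms in (9), integrate, and use Lemma 8:

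$$
\log M_{\mathcal V_n}(s)\ge n\Lambda(s)-C\sqrt{n\log r_n}. \tag{12}
$$

Hence $s$ is tight. The next lemma converts tightness into a bound on errors.

**Lemma 11 (From moments to errors).** *Suppose every $s\in(0,s_0)$ is tight. Then $\Lambda$ is convex and continuously differentiable on $(0,s_0)$, and $E(s):=s\Lambda'(s)-\Lambda(s)$ tends to $0$ as $s\downarrow0$. For $s\in(0,s_0)$ and $K_n\in\mathcal H_n$ with $\log\operatorname{sr}(K_n)=o(n)$,*

$$
\|\Pi_n-K_n\|_\rho^2+e^{-n\Lambda'(s)}\|K_n\|_\sigma^2\ge e^{-nE(s)-o(n)}. \tag{13}
$$

In Theorem 1 we have $\Pi_n=I$, $\alpha_n\ge\|I-T_n\|_\rho^2$ and $\beta_n\ge\|T_n\|_\sigma^2$. So, for all $0<s<1$,

$$
\alpha_n+e^{-n\Lambda'(s)}\beta_n\ge e^{-nE(s)-o(n)}.
$$

Since $\Lambda$ vanishes at both endpoints, some $s$ has $\Lambda'(s)=0$. This proves the Chernoff converse.

If the type I exponent is at least $R$ and $E(s)<R$, then the type II exponent is at most $E(s)-\Lambda'(s)$. Let $s^*=\sup\{s:E(s)<R\}>0$.

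If $s^*<1$, then $E(s^*)=R$, and the bound tends to

$$
R-\Lambda'(s^*)=\frac{-\Lambda(s^*)-(1-s^*)R}{s^*}.
$$

If $s^*=1$, the bound equals $-(1-s)\Lambda'(s)-\Lambda(s)$, whose upper limit as $s\uparrow1$ is at most $0$. The supremum in Theorem 1 is at least $0$. This proves the Hoeffding converse. ∎

### B. Proof of Theorem 2

In this subsection, $Q_s$, $\Lambda$ and the inner products refer to the null $\rho^\times:=\rho_A\otimes\rho_B$.

**Lemma 12 (Only the marginals matter).** *For every bipartite state $\rho$ and every $0\le T\le I$,*

$$
(\operatorname{Tr}[\rho T])^2\le\operatorname{sr}(T)\operatorname{Tr}[(\rho_A\otimes\rho_B)T].
$$

**Achievability.** Apply (8) to $\rho^\times$ with $x=\Lambda(s)/s+\delta$. The resulting test has $\beta_n\le e^{nx}$, and its type I error under $\rho^\times$ is at most $e^{-ns\delta}$. Since $I-T_n\in\mathcal A_n$ has polynomial Schmidt rank, Lemma 12 shows that the type I error under $\rho$ also tends to zero. Let $\delta\downarrow0$ and optimize over $s$.

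**Converse.** Assume for now that all sufficiently small $s$ are tight. Under condition (i), this is (12).

**Lemma 13 (Blowing up).** *For every $\delta>0$ there is $E_\delta>0$ such that the following holds for large $n$. If $0\le T\le I$ and $p=\operatorname{Tr}[(\rho^\times)^{\otimes n}T]>0$, then some $K\in\mathcal H_n$ satisfies*

$$
\operatorname{sr}(K)\le\operatorname{sr}(T),\qquad \|\Pi_n-K\|_{\rho^\times}^2\le p^{-2}e^{-nE_\delta},\qquad \|K\|_\sigma^2\le p^{-2}e^{n\delta}\operatorname{Tr}[\sigma^{\otimes n}T].
$$

If $\limsup\alpha_n\le\epsilon<1$, Lemma 12 gives $\operatorname{Tr}[(\rho^\times)^{\otimes n}T_n]\ge e^{-o(n)}$. Apply Lemma 13, and choose $s$ so small that $E(s)<E_\delta$. The first term in (13) is then negligible, so

$$
\limsup-\tfrac1n\log\beta_n\le\delta+E(s)-\Lambda'(s)\le\delta+E(s)+\theta^\star .
$$

The last step uses $\Lambda'(s)\ge\Lambda(s)/s$, which follows from convexity. Let $s\downarrow0$ and then $\delta\downarrow0$.

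It remains to prove that small $s$ are tight under condition (ii). For an $N\times N$ matrix, put $\mathsf d(K):=|\det K|^{2/N}$.

**Lemma 14 (Determinant inequality).** *Let $0<c<1$. Let $\nu\ge cI/(d_Ad_B)$ be a state with maximally mixed marginals. For $0<\delta<1$ there is $C=C(c,\delta)$ such that, for $k\ge1$ and every operator $K$ on $A^kB^k$ with $\operatorname{sr}(K)\le r$,*

$$
\operatorname{Tr}[\nu^{\otimes k}K^\dagger K]\ge e^{-\delta k}(2rk)^{-C}\,\mathsf d(K).
$$

*Step 1: the marginal spectra are constant on the circle.* Under (ii), $\Pi_A$ and $\Pi_B$ are identities. Take the extremal pair and write

$$
\xi_A(f)=\operatorname{Tr}[Xf],\qquad \xi_B(g)=\operatorname{Tr}[Yg],\qquad X,Y\in H^\infty .
$$

Since $a(0)$ and $b(0)$ are identities, $a$ and $b$ are invertible almost everywhere on the circle. So (10) defines a state $\omega>0$ there.

By (11), $\omega_A=aX$ on $J$ and $\omega_A=Xa$ off $J$. Each $\operatorname{Tr}[(aX)^j]$ is therefore real on the circle, and hence constant. It follows that the spectrum of $\omega_A$ does not depend on $\zeta$. Also $\det(aX)$ is a positive constant, so $a^{-1}\in H^\infty$. The same holds for Bob.

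*Step 2: the spectra are nearly flat.* The two norms on one copy are equivalent and $Q_s\le1$. Hence $\int\|a\otimes b\|_{\rho^\times}^2d\zeta\le1+O(s)$. The mean of $a\otimes b$ is the unit vector $I$, so

$$
\int\|a\otimes b-I\|_{\rho^\times}^2\,d\zeta=O(s).
$$

Thus $\omega$ is within $O(\sqrt s)$ of $\rho^\times$ on a set of positive measure outside $J$. Put $\gamma=1/(8\kappa^2)$. By Step 1, for small $s$,

$$
\|d_A\omega_A-I\|_\infty<\gamma,\qquad \|d_B\omega_B-I\|_\infty<\gamma
$$

almost everywhere on the circle.

*Step 3: splitting the state.* On either arc, $\tau'\le\omega\le\kappa\tau'$ for a product operator $\tau'$, which has trace at most one. Hence

$$
\omega\ge\kappa^{-2}\,\omega_A\otimes\omega_B\ge\frac{(1-\gamma)^2}{\kappa^2}\,\frac{I}{d_Ad_B}\ge\frac{6\gamma I}{d_Ad_B}.
$$

The operator $\omega_A':=\gamma^{-1}(\omega_A-(1-\gamma)I/d_A)$ is a state with $\omega_A'\le2I/d_A$. Define $\omega_B'$ similarly. Then

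$$
\omega=\gamma\,\omega_A'\otimes\omega_B'+(1-\gamma)\nu, \tag{14}
$$

where $\nu\ge2\gamma I/(d_Ad_B)$ is a state with maximally mixed marginals.

*Step 4: a holomorphic determinant.* Put

$$
X'=\gamma^{-1}\big(X-(1-\gamma)a^{-1}/d_A\big),\qquad Y'=\gamma^{-1}\big(Y-(1-\gamma)b^{-1}/d_B\big).
$$

Let $K\in H^\infty(\mathcal V_n)$ with $K(0)=I$. For $S\subseteq\{1,\dots,n\}$, define

$$
K_S:=\operatorname{Tr}_S\big[(X'\otimes Y')^{\otimes S}K\big]\,(a^{-1}\otimes b^{-1})^{\otimes S^c}.
$$

This function is in $H^\infty$. Since $\operatorname{Tr}X'(0)=\operatorname{Tr}Y'(0)=1$, we have $K_S(0)=I$. Hence $\int\log\mathsf d(K_S)\,d\zeta\ge0$.

On the circle, let $\mathcal E_S(\cdot)=\operatorname{Tr}_S[(\omega_A'\otimes\omega_B')^{\otimes S}\,\cdot\,]$ and take $K'$ from (10). On $J$ we have $K_S=\mathcal E_S(K')$. Off $J$, the matrix $K_S$ is similar to $\mathcal E_S(K')^\dagger$. Moreover, $\operatorname{sr}(\mathcal E_S(K'))\le r_n$.

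Choose $S$ at random, including each index independently with probability $\gamma$. By (11), (14), the Kadison–Schwarz inequality and Lemma 14,

$$
\begin{aligned}
Q_s^{-n}\|K\|_\zeta^2&=\mathbb E_S\operatorname{Tr}\big[\nu^{\otimes S^c}\mathcal E_S(K'^\dagger K')\big]\\
&\ge\mathbb E_S\operatorname{Tr}\big[\nu^{\otimes S^c}\mathcal E_S(K')^\dagger\mathcal E_S(K')\big]
\ge e^{-\delta n}(2r_nn)^{-C}\,\mathbb E_S\,\mathsf d(K_S).
\end{aligned}
$$

Take logarithms, use Jensen's inequality in $S$, and integrate over $\zeta$. Lemma 8 gives $\log M_{\mathcal V_n}(s)\ge n\Lambda(s)-\delta n-o(n)$. Since $\delta$ is arbitrary, $s$ is tight. ∎

### C. Proof of Proposition 4

(i) Put $\delta=m/4$. By the polar decomposition, every state in (3) has the form

$$
\omega=\lambda^{-1}\tau'^{1/2}(I+Z')\tau'^{1/2}.
$$

Here $\tau'=\tau_A'\otimes\tau_B'$ is a product state, and $Z'$ is a conjugate of $Z$ by local unitaries. We have $|\operatorname{Tr}[Z'(F\otimes G)]|\le\delta\|F\|_1\|G\|_1$. It follows that $|\lambda-1|\le\delta$ and

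$$
(1-\delta)\tau_A'\le\lambda\omega_A\le(1+\delta)\tau_A',
$$

and likewise for $B$. Since $\omega\ge m\tau'/\lambda$, we obtain

$$
c(\omega)\ge m(1-\delta)/(1+\delta)^2\ge12m/25 .
$$

Covariances and variances are unchanged when scalars are added to the operators. So, to bound $\mu(\omega)$, take $f$ with $\operatorname{Tr}[\tau_A'f]=0$ and $\operatorname{Tr}[\tau_A'f^\dagger f]=1$, and take $g$ similarly. Then $\|\tau_A'^{1/2}f\tau_A'^{1/2}\|_1\le1$, and likewise for $g$. Under $\omega$, their covariance has modulus at most $\delta/\lambda+\delta^2/\lambda^2$, and each variance is at least $(1-\delta)/\lambda$. Therefore

$$
\mu(\omega)\le\delta/(1-\delta)^2\le4m/9,
$$

and (3) holds with $\eta=m/30$. If $\tau\le\sigma\le\frac32\tau$, replace $\tau$ by $\frac54\tau$. Then $\|Z\|_\infty\le\frac15$, and we may take $m=\frac45$.

(ii) Take $\tau=I/d^2$ and $Z=(1-m)(d^2U\sigma_0U^\dagger-I)$. Let $\lambda_j$ be the eigenvalues of $\sigma_0$, and let $E_j$ be independent standard exponential variables. For a fixed unit vector $v$, the variable $d^2\langle v|U\sigma_0U^\dagger|v\rangle$ is distributed as

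$$
\frac{\sum_j\lambda_jE_j}{d^{-2}\sum_jE_j}.
$$

Bernstein's inequality and polarization give, for fixed unit vectors $v,v'$,

$$
\Pr\big(|\langle v|Z|v'\rangle|>m/8\big)\le C\exp(-c\,m^2/\|\sigma_0\|_\infty)
$$

with universal constants. The sphere of $\mathbb C^d$ has a $\frac18$-net with at most $17^{2d}$ points. The norm $\|Z\|_\times$ is at most twice the corresponding maximum over quadruples from this net. A union bound and (i) finish the proof.

(iii) In (ii), take $m=\frac12$ and $\sigma_0=P/k$, where $P$ is a projection of rank $k=\lceil4d/c_0\rceil$. Choose $U$ with $\|Z\|_\times\le\frac18$. Both marginals are at most $\frac98I/d$, and the joint entropy is at most $\log2+\log d+\frac12\log k$. This gives the mutual information bound.

The projection $UPU^\dagger$ has expectation at least $\frac12$ in this state. In any product state its expectation is at most $5k/(4d^2)$. So the state is entangled for large $d$. ∎

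### D. Proofs of Remark 3, Corollary 5 and Example 6

Remark 3(b) follows from (5), (6) and (12).

For Remark 3(a), let $(a,b)$ be stationary. As in the proof of Lemma 9, the functionals $\langle a\otimes b,\cdot\otimes b\rangle_\zeta$ and $\langle a\otimes b,a\otimes\cdot\rangle_\zeta$ are in $H^\infty$. So $\|a\otimes b\|_\zeta^2$ is a real $H^\infty$ function, and hence a constant $\lambda$. The proof of (12) now applies with $\lambda$ in place of $Q_s$. Together with (5), it gives $\lambda\le Q_s$.

In Corollary 5, the averaged states have the form $\sum_tP_t\otimes G_t$, where $P_t$ projects onto the sequences of type $t$. The test in (8) has the same form, so Alice need only send $t$. For the last assertion, apply Proposition 4(i) with $\tau_A=\sum_x\tilde p(x)|x\rangle\langle x|$.

In Example 6, $\sigma$ is weakly correlated by Proposition 4(i). Take $a=I$ and $b=2^{(h-s)/2}|0\rangle\langle0|$. On both arcs,

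$$
\|a\otimes b\|_\zeta^2=2^{-s},\qquad \xi_A(f)=\tfrac12\operatorname{Tr}f,\qquad \xi_B(g)=2^{(s-h)/2}\langle0|g|0\rangle .
$$

These functionals are in $H^\infty$, so the pair is stationary, and Remark 3(a) gives $Q_s=2^{-s}$. The states $\frac12(I\pm t\mathsf X)$ commute and have geometric mean $\frac12\sqrt{1-t^2}\,I$. The formulas in [1, Proposition 7] then give the two stated values. ∎

### E. Proof of Proposition 7

We use the subspace construction of Cubitt, Harrow, Leung, Montanaro and Winter [24]. Choose a rank-eight projection $P$ on $\mathbb C^4\otimes\mathbb C^4$ such that neither its range nor its kernel contains a nonzero product vector. A generic $P$ works, because the projective variety of product vectors has dimension $6$ and $6+7<15$.

Give Alice an extra qubit, and put

$$
\sigma_0\propto|0\rangle\langle0|\otimes P+|1\rangle\langle1|\otimes(I-P^{\mathsf T}).
$$

The kernel of $\sigma_0$ contains no nonzero product vector. Let $\Phi$ be the standard maximally entangled vector of two copies of $\mathbb C^4$. Put $\psi=|01\rangle\otimes\Phi$ on $A_1A_2$ and $\phi=\Phi$ on $B_1B_2$. Since $\operatorname{Tr}[P(I-P)]=0$, we have $\psi\otimes\phi\in\ker\sigma_0^{\otimes2}$.

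Neither vector is antisymmetric. So there are unit vectors $u,v$ with $\langle u\otimes u|\psi\rangle\ne0$ and $\langle v\otimes v|\phi\rangle\ne0$. On each copy, apply to $\psi,\phi$ invertible maps that shrink $u^\perp,v^\perp$, and apply the inverse filter to $\sigma_0$. After normalization, both squared overlaps exceed $4/5$, and both kernel properties persist.

Let $\rho$ be the pure state $u\otimes v$, and let $\sigma_t=(1-t)\sigma_0+tI/(d_Ad_B)$.

Each party tests every pair of copies for $\psi$, respectively $\phi$, and reports whether at least three quarters of the pairs passed. Charlie accepts if both reports are positive. Then $\alpha_n\to0$. Acceptance requires at least half of the pairs to pass both tests. Under $\sigma_t$, each pair does so with probability at most $2t$. Thus $\beta_n\le2^{n/2}(2t)^{n/4}$ for even $n$ and small $t$, and

$$
\theta(\epsilon)\ge\tfrac14\log\tfrac1{8t}.
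$$

On the other hand, for $t\le\frac12$, the expectation of $\sigma_t$ in every unit product vector is at least a constant $c_1>0$. Hence $\|f\otimes g\|_{\sigma_t}^2\ge c_1\|f\otimes g\|_\rho^2$. For every admissible pair,

$$
\log\int\|a\otimes b\|_\zeta^2\,d\zeta\ge s\log c_1+\int\log\|a\otimes b\|_\rho^2\,d\zeta\ge s\log c_1 .
$$

So $\theta^\star\le\log(1/c_1)$. ∎

### F. Proofs of Lemmas

**1) Proof of Lemma 8.** The function $\Delta^{h/2}$ and its inverse are bounded and holomorphic. On the circle, $\|\Delta^{h/2}K\|_\rho=\|K\|_\zeta$. If $K(0)=\Pi_n$, the squared norm of $\Delta^{h/2}K$ at the origin is $M_{\mathcal V}(s)$. Subharmonicity of the logarithm of the norm gives one inequality. For $K=\Delta^{(s-h)/2}\Pi_n$, the function $\Delta^{h/2}K$ is constant, which gives equality. ∎

**2) Proof of Lemma 9.** Given an admissible pair, divide $b$ by a scalar outer function with value $1$ at the origin, so that $\|b\|_2$ becomes constant on the circle. Then divide $a$ by another such function, so that $\|a\otimes b\|_\zeta$ becomes constant. The new functions lie in the Smirnov class and have bounded boundary values. So they form an admissible pair.

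This normalization preserves $\int\log\|a\otimes b\|_\zeta\,d\zeta$. By Jensen's inequality, it does not increase the objective in (4).

Along a normalized minimizing sequence, $\|a\|_2\|b\|_2$ is uniformly bounded on the circle. The constant $\|b\|_2$ is at least $\|\Pi_B\|_2\ge1$, and $\sup\|a\|_2\ge1$. Hence both factors are uniformly bounded.

By Montel's theorem, a subsequence converges locally uniformly to an admissible pair. The tensor products converge weakly in $L^2$ of the circle, where the objective is weakly lower semicontinuous. So the limit is a minimizer. Normalizing it gives $\|a\otimes b\|_\zeta^2=Q_s$.

Vary $a$ by $\varepsilon z^jf$, with $j\ge1$, $f\in H_A$ and $\varepsilon\in\mathbb C$. This gives $\int\zeta^j\xi_A(f)\,d\zeta=0$. So the bounded function $\xi_A$ belongs to $H^\infty$. The identity $\xi_A(a)=1$ holds on the circle, and hence in the disc. The argument for $\xi_B$ is the same. ∎

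**3) Proof of Lemma 10.** Write $c=c(\omega)$ and $\mu=\mu(\omega)$, so that $\eta\le c\le1$. Give $\mathcal L(A)$ the inner product $\operatorname{Tr}[\omega_Af^\dagger f']$, and do likewise for $B$. Each space is the orthogonal sum of the scalars and the centred operators.

On one copy, write $K=K_{00}+K_{10}+K_{01}+K_{11}$, where an index $1$ marks a centred factor. Thus $K_{00}$ is the scalar $\operatorname{Tr}[(\omega_A\otimes\omega_B)K]$. Put $\Gamma(K_{11})=\operatorname{Tr}[\omega K_{11}]$, and define the quadratic forms

$$
\begin{aligned}
S(K)&=|K_{00}+\Gamma(K_{11})|^2+c\|K_{10}\|^2+c\|K_{01}\|^2+c^2\|K_{11}\|^2,\\
N(K)&=|K_{00}|^2+\eta\|K_{10}\|^2+\eta\|K_{01}\|^2+\eta^2\|K_{11}\|^2 .
\end{aligned}
$$

*Step 1: four single-copy facts.*

(a) $\operatorname{Tr}[\omega K^\dagger K]\ge S(K)$. To see this, split the left side into the squared mean $|K_{00}+\Gamma(K_{11})|^2$ and the variance. Since $\omega\ge c\,\omega_A\otimes\omega_B$, the variance is at least $c(\|K_{10}\|^2+\|K_{01}\|^2+\|K_{11}\|^2)$.

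(b) $S$ is separable. Choose orthonormal bases $f_j,g_j$ of the centred spaces with $\Gamma(f_j\otimes g_k)=y_j\delta_{jk}$ and $0\le y_j\le\mu\le c$, setting unmatched $y_j$ to zero. Let $G_j,G_j'$ be independent standard complex Gaussians. Define random functionals by $u(I)=v(I)=1$ and

$$
u(f_j)=\sqrt c\,G_j,\qquad v(g_j)=\sqrt c\,\Big(\tfrac{y_j}{c}\,\overline{G_j}+\sqrt{1-y_j^2/c^2}\;G_j'\Big).
$$

Wick's formula gives $S(K)=\mathbb E\,|(u\otimes v)(K)|^2$.

(c) $S(K)\ge N(K)$ for product operators $K=(f_0I+f)\otimes(g_0I+g)$ with $f,g$ centred. This follows from $c-\mu\ge\eta$ and

$$
2|f_0g_0|\,|\Gamma(f\otimes g)|\le\mu\big(|g_0|^2\|f\|^2+|f_0|^2\|g\|^2\big).
$$

(d) $N/M\le S\le MN$ for some $M=M(\eta,d_A)\ge2$. This holds because $|\Gamma(K_{11})|\le d_A\|K_{11}\|$.

The form $N$ is a tensor product of two local Hilbert norms. From now on we use it as the inner product and regard $S$ as an operator. Let $S_i$ denote $S$ acting on copy $i$.

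*Step 2: one copy loses little.* Let $K$ be a unit vector on $n$ copies with $\operatorname{sr}(K)\le r$. We show that

$$
\max_i\langle K,S_iK\rangle\ge\exp\big(-C_2\sqrt{(\log r)/n}\big). \tag{15}
$$

Put $t_0=1/(2Md_Ad_B)$ and $G=I+t(I-S)$, with $0<t\le t_0$. Then $\|G-I\|_2\le\frac12$. By the Gurvits–Barnum theorem [25], $I+H$ is separable whenever $H$ is Hermitian and $\|H\|_2\le1$. So $G$ is separable. By (c), its expectation in any product state is at most one.

It follows that $G^{\otimes n}$ has expectation at most one in every unit vector that is a product across $A^n:B^n$. Indeed, expand the first factor into product terms. Contracting with any one term leaves a product vector on $n-1$ copies. By induction, the expectation is at most that of $G$ in the first marginal, which is a product state.

The Schmidt decomposition and the triangle inequality now give $\langle K,G^{\otimes n}K\rangle\le r$. By Jensen's inequality,

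$$
\sum_i\langle K,(\log G)_iK\rangle\le\log r .
$$

Using $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, we get

$$
\frac1n\sum_i\langle K,S_iK\rangle\ge1-\frac{\log r}{nt}-tM^2 .
$$

If $\log r\le n$, take $t=t_0\sqrt{(\log r)/n}$. The right side becomes $1-C_1\sqrt{(\log r)/n}$. Combining this with the bound $S\ge I/M$, which is valid for every $n$, proves (15).

*Step 3: induction.* Let $\lambda_n$ be the infimum of $\langle K,S^{\otimes n}K\rangle$ over unit vectors with $\operatorname{sr}(K)\le r$, and put $\lambda_0=1$. Contracting copy $i$ with $u\otimes v$ does not increase the Schmidt rank. So (b) gives

$$
\langle K,S^{\otimes n}K\rangle\ge\lambda_{n-1}\langle K,S_iK\rangle\qquad\text{for every }i .
$$

By (15), $\lambda_n\ge\exp(-2C_2\sqrt{n\log r})$. Finally, (a) is an inequality between positive forms, so it tensorizes. Therefore

$$
\operatorname{Tr}[\omega^{\otimes n}K^\dagger K]\ge S^{\otimes n}(K)\ge\lambda_nN^{\otimes n}(K)\ge\lambda_n\big|\operatorname{Tr}[(\omega_A\otimes\omega_B)^{\otimes n}K]\big|^2 .\qquad∎
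$$

**4) Proof of Lemma 11.** Put $\mathcal V_n=\Pi_n\mathcal A_n+\mathbb CK_n$. Its elements have Schmidt rank $e^{o(n)}$. By (5) and tightness, $\frac1n\log M_{\mathcal V_n}\to\Lambda$ on $(0,s_0)$. So $\Lambda$ is convex there.

To prove differentiability at $s$, take an extremal pair $(a,b)$ for $s$. For $s'$ near $s$, put $w=h^{-1}(s')$. The arc $J$ has harmonic measure $s'$ at $w$. So some disc automorphism $\varphi$ maps $0$ to $w$ and maps the arc for $s'$ onto $J$. The pair

$$
\big(a\circ\varphi-a(w)+\Pi_A,\ \ b\circ\varphi-b(w)+\Pi_B\big)
$$

is admissible for $s'$. With $P_w$ the Poisson kernel, this gives

$$
Q_{s'}\le\int\big\|(a-a(w)+\Pi_A)\otimes(b-b(w)+\Pi_B)\big\|_\zeta^2\,P_w(\zeta)\,d\zeta .
$$

The right side is smooth in $s'$, and equality holds at $s'=s$. A convex function touched from above by a smooth function is differentiable at the point of contact. So $\Lambda$ is differentiable, and convexity makes $\Lambda'$ continuous. Moreover,

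$$
\Lambda(s)\le s\Lambda'(s)\le\Lambda(2s)-\Lambda(s)
$$

for small $s$, which gives $E(0+)=0$.

Let $p_n$ be the spectral distribution of $\log\Delta$ in the unit vector $\Pi_n\in\mathcal V_n$, and put $x=\Lambda'(s)$. Minimizing in an eigenbasis of $\Delta$ gives

$$
\min_{K\in\mathcal V_n}\big\{\|\Pi_n-K\|_\rho^2+e^{-nx}\|K\|_\sigma^2\big\}=\int\frac{e^{y-nx}}{1+e^{y-nx}}\,dp_n(y).
$$

Under the tilted law $e^{sy}dp_n(y)/M_{\mathcal V_n}(s)$, the variable $y/n$ converges to $x$ in probability. This follows from the exponential Markov inequality and differentiability of $\Lambda$ at $s$. Hence, for $\delta>0$ and large $n$,

$$
p_n(|y-nx|\le n\delta)\ge\tfrac12M_{\mathcal V_n}(s)\,e^{-ns(x+\delta)} .
$$

On this event the integrand is at least $\frac12e^{-n\delta}$. Letting $\delta\downarrow0$ proves (13). ∎

**5) Proof of Lemma 12.** By continuity, assume $\rho>0$. For operators $F,G$, consider

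$$
z\mapsto\operatorname{Tr}\Big[\rho\,\big(\rho_A^{-z/2}F\rho_A^{-(1-z)/2}\otimes\rho_B^{-(1-z)/2}G\rho_B^{-z/2}\big)\Big].
$$

By Cauchy–Schwarz, $|\operatorname{Tr}[\rho(f\otimes g)]|^2$ is bounded by each of

$$
\operatorname{Tr}[\rho_Aff^\dagger]\operatorname{Tr}[\rho_Bg^\dagger g]\qquad\text{and}\qquad \operatorname{Tr}[\rho_Af^\dagger f]\operatorname{Tr}[\rho_Bgg^\dagger].
$$

So the function has modulus at most $\|F\|_2\|G\|_2$ on the lines $\operatorname{Re}z=1$ and $\operatorname{Re}z=0$. By the three-lines theorem, the same bound holds at $z=\frac12$.

Apply this bound to the terms of the Schmidt decomposition of $(\rho^\times)^{1/4}T(\rho^\times)^{1/4}$. Using $T\le I$ in the last step, we get

$$
(\operatorname{Tr}[\rho T])^2\le\operatorname{sr}(T)\operatorname{Tr}\big[(\rho^\times)^{1/2}T(\rho^\times)^{1/2}T\big]\le\operatorname{sr}(T)\operatorname{Tr}[\rho^\times T].\qquad∎
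$$

**6) Proof of Lemma 13.** There is a universal $c_2>0$ such that, for integers $3\le\ell\le n$, some real polynomial $q$ of degree at most $\ell$ satisfies

$$
q(0)=1,\qquad |q(j)|\le2^{-c_2\ell^2/n}\quad(j=1,\dots,n);
$$

see [21, Fact 2]. Take $\ell=\lfloor\vartheta n\rfloor$, with $0<\vartheta<\frac12$ to be chosen.

The $\rho^\times$-inner product on $H_A\otimes H_B$ is a product of local inner products. Let $Z_A$ be the orthogonal reflection of $H_A$ that fixes $\Pi_A$ and negates its orthogonal complement. Put $N_A=\sum_i(1-Z_{A,i})/2$, and define $Z_B,N_B$ similarly. Set

$$
K=p^{-1}q(N_A)\,q(N_B)(\Pi_nT).
$$

All the maps are local, so $\operatorname{sr}(K)\le\operatorname{sr}(T)$. The vector $\Pi_nT$ has $\rho^\times$-norm at most one and overlap $p$ with $\Pi_n$. Hence

$$
\|K-\Pi_n\|_{\rho^\times}\le p^{-1}2^{-c_2\ell^2/n}.
$$

Fourier expansion on the Boolean cube writes $q(N_A)$ as a combination of products of at most $\ell$ reflections, with coefficients of modulus at most one. The same holds for $q(N_B)$. Let $C_3\ge1$ bound the one-copy operator norms of $Z_A\otimes1$ and $1\otimes Z_B$ for $\|\cdot\|_\sigma$. Then

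$$
\|K\|_\sigma\le p^{-1}\Big(C_3^{\ell}\sum_{j\le\ell}\binom nj\Big)^2\|\Pi_nT\|_\sigma .
$$

Also $\|\Pi_nT\|_\sigma^2\le\operatorname{Tr}[\sigma^{\otimes n}T]$. Choosing $\vartheta$ small in terms of $\delta$ proves the lemma. ∎

**7) Proof of Lemma 14.** We may assume that $K$ is invertible. Write $\operatorname{tr}$ for the normalized trace and $|K|^2=\operatorname{tr}[K^\dagger K]$.

*Step 1: scaling.* Minimize $|(p\otimes q)K|$ over matrices $p$ on $A^k$ and $q$ on $B^k$ of determinant one. The minimum is attained because $K$ is invertible, and by the polar decomposition we may take $p,q>0$. Rescale $K$ so that $K_0=(p\otimes q)K$ has $|K_0|=1$.

By the arithmetic–geometric mean inequality, $\mathsf d(K)=\mathsf d(K_0)\le1$. So it suffices to prove

$$
\operatorname{Tr}[\nu^{\otimes k}K^\dagger K]\ge e^{-\delta k}(2rk)^{-C}.
$$

Stationarity shows that both normalized partial traces of $K_0K_0^\dagger$ equal $I$. Write the Schmidt decomposition as $K_0=\sum_{j}\lambda_jA_j\otimes B_j$, with at most $r$ terms and $|A_j|=|B_j|=1$. Then $\sum_j\lambda_j^2A_jA_j^\dagger=I$, and likewise for the $B_j$. Hence

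$$
\|A_j\|_\infty\le1/\lambda_j,\qquad \|B_j\|_\infty\le1/\lambda_j. \tag{16}
$$

*Step 2: a bounded minorant.* Put $L=-2\log(p\otimes q)$, so that $K^\dagger K=K_0^\dagger e^LK_0$. Regard $L$ as a random variable in the state $\operatorname{tr}[K_0^\dagger\,\cdot\,K_0]$. That state has maximally mixed marginals, so $\mathbb EL=0$. Also $\mathbb Ee^L=|K|^2$.

If $|K|^2\ge c^{-k}$, the claim follows from $\nu\ge cI/(d_Ad_B)$. Otherwise, put $b_0=2k\log(1/c)+4$. Then

$$
\mathbb E(L+1)_+\ge1,\qquad \mathbb E[(L+1)\mathbb 1_{L>b_0}]\le(b_0+1)e^{-b_0}c^{-k}\le\tfrac12 .
$$

So $\Pr(-1\le L\le b_0)\ge1/(2b_0+2)$. It follows that some $\ell\ge-1$ satisfies

$$
\Pr(\ell\le L\le\ell+1)\ge\frac1{2(b_0+2)^2}.
$$

Let $\varphi(y)=e^{-|y|}$ and $F=K_0^\dagger\varphi(L-\ell)K_0$. Then

$$
0\le F\le e\,K^\dagger K,\qquad \operatorname{tr}F\ge\frac1{2e(b_0+2)^2}. \tag{17}
$$

*Step 3: analytic continuation.* The function $\varphi$ is the Fourier transform of a probability density, and $e^{itL}$ is a product unitary. So $F$ is an average of operators

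$$
\sum_{i,j}\lambda_i\lambda_j\,(A_i^\dagger UA_j)\otimes(B_i^\dagger VB_j)
$$

with $U,V$ unitary. By (16), $|A_i^\dagger UA_j|\le1/\lambda_i$ and $|B_i^\dagger VB_j|\le1/\lambda_j$.

For complex $|w|\le1$, put $\nu_w=(1-w)I/(d_Ad_B)+w\nu$. The bilinear form $\operatorname{Tr}[\nu(f\otimes g)]$ has norm at most one for $|\cdot|$. It is block diagonal for the splitting into scalar and traceless operators, and passing to $\nu_w$ multiplies the traceless block by $w$. Norms of such forms multiply under tensor products. Hence the polynomial

$$
G(w)=\operatorname{Tr}[\nu_w^{\otimes k}F]
$$

satisfies $|G|\le r^2$ on the disc.

For $w\in[1-c\delta,1]$ we have $0\le\nu_w\le(1+\delta)\nu$, so $0\le G(w)\le e^{\delta k}G(1)$. Let $u=u(c,\delta)>0$ be the harmonic measure of this slit at the origin of the slit disc. The two-constants theorem gives

$$
\log G(0)\le(1-u)\log r^2+u\big(\delta k+\log G(1)\big).
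$$

Since $G(0)=\operatorname{tr}F$, it follows that

$$
G(1)\ge e^{-\delta k}(\operatorname{tr}F/r^2)^{1/u}.
$$

Together with (17), this proves the lemma. ∎

## V. Concluding Remarks

For weakly correlated states, the function (1) plays the role at zero rate that Petz's function plays in centralized testing. It determines the whole trade-off between the two error exponents. The optimal encoders do not depend on the states, send $O(\log n)$ qubits, and cannot be improved by interaction. The Stein formula extends to arbitrary nulls, and to arbitrary full-rank alternatives when the null marginals are close enough to maximally mixed.

We have not solved the problem for all states, and Proposition 7 shows that (2) cannot do so. The exact region where the formula holds is unknown. In particular, we do not determine the exponent of every strongly correlated CQ pair.

Three further questions remain within the weakly correlated class. The first is the exponent $\theta_{\mathsf C}$ when both subsystems are quantum. The second is the strong converse exponent. The third is whether (1) can be approximated in time polynomial in the dimension, which the absence of spurious stationary points makes plausible.

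## References

[1] S. Sreekumar, C. Hirche, H.-C. Cheng, and M. Berta, "Distributed quantum hypothesis testing under zero-rate communication constraints," arXiv:2410.08937, corrected version.

[2] F. Hiai and D. Petz, "The proper formula for relative entropy and its asymptotics in quantum probability," *Commun. Math. Phys.* 143, 1991.

[3] K. M. R. Audenaert, M. Nussbaum, A. Szkoła, and F. Verstraete, "Asymptotic error rates in quantum hypothesis testing," *Commun. Math. Phys.* 279, 2008.

[4] M. Hayashi, "Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding," *Phys. Rev. A* 76, 2007.

[5] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory* 33, 1987.

[6] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory* 38, 1992.

[7] T. S. Han and K. Kobayashi, "Exponential-type error probabilities for multiterminal hypothesis testing," *IEEE Trans. Inf. Theory* 35, 1989.

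[8] T. S. Han and S. Amari, "Statistical inference under multiterminal data compression," *IEEE Trans. Inf. Theory* 44, 1998.

[9] S. Watanabe, "Neyman-Pearson test for zero-rate multiterminal hypothesis testing," arXiv:1611.08175.

[10] H.-C. Cheng, N. Datta, and C. Rouzé, "Strong converse bounds in quantum network information theory: distributed hypothesis testing and source coding," arXiv:1905.00873.

[11] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes I," *Acta Math.* 98, 1957.

[12] R. Coifman, M. Cwikel, R. Rochberg, Y. Sagher, and G. Weiss, "A theory of complex interpolation for families of Banach spaces," *Adv. Math.* 43, 1982.

[13] D. Sutter, M. Berta, and M. Tomamichel, "Multivariate trace inequalities," *Commun. Math. Phys.* 352, 2017.

[14] L. Lempert, "La métrique de Kobayashi et la représentation des domaines sur la boule," *Bull. Soc. Math. France* 109, 1981.

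[15] M. Hayashi, "Asymptotics of quantum relative entropy from a representation theoretical viewpoint," *J. Phys. A* 34, 2001.

[16] F. Hiai, M. Mosonyi, and T. Ogawa, "Error exponents in hypothesis testing for correlated states on a spin chain," *J. Math. Phys.* 49, 2008.

[17] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," arXiv:1108.1210.

[18] S. Beigi, N. Datta, and C. Rouzé, "Quantum reverse hypercontractivity: its tensorization and application to strong converses," arXiv:1804.10100.

[19] A. W. Harrow and A. Montanaro, "Testing product states, quantum Merlin-Arthur games and tensor optimization," *J. ACM* 60, 2013.

[20] L. Gurvits, "Classical complexity and quantum entanglement," *J. Comput. Syst. Sci.* 69, 2004.

[21] S. Beigi and M. Tomamichel, "Strong converses for quantum channel capacities from blowing-up lemmata," arXiv:2609.11771.

[22] J. B. Garnett, *Bounded Analytic Functions*, Springer, 2007.

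[23] S. Beigi, "A new quantum data processing inequality," *J. Math. Phys.* 54, 2013.

[24] T. Cubitt, A. W. Harrow, D. Leung, A. Montanaro, and A. Winter, "Counterexamples to additivity of minimum output $p$-Rényi entropy for $p$ close to 0," *Commun. Math. Phys.* 284, 2008.

[25] L. Gurvits and H. Barnum, "Largest separable balls around the maximally mixed bipartite quantum state," *Phys. Rev. A* 66, 2002.
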